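# A Short Proof that Most Large Topic Models are Approximately Separable

Claude

*Autonomous unpublished manuscript*

***Abstract*— A topic matrix is approximately separable if every topic has a word that is much more likely under it than under any other topic. Ding, Ishwar and Saligrama showed that a matrix with independent Dirichlet columns has this property with high probability when the vocabulary is large. Their proof combines a concentration inequality with estimates for the gamma and incomplete gamma functions. We give a shorter proof in which symmetry and one linear change of variables replace all of these. It recovers their full statement with explicit constants and improves their bound on the probability of a novel word. It also shows that their concentration term can be deleted, at the cost of a factor of two in the remaining exponent.**

## I. Introduction

Topic models such as Latent Dirichlet Allocation [2] describe each document as a mixture of a few distributions over words, called topics. Learning the topics is hard in general, but efficient algorithms with provable guarantees exist when each topic has a **novel word** that the others do not use [3, 4]. This condition, known as **separability**, had appeared earlier in nonnegative matrix factorization [5].

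Ding, Ishwar and Saligrama [1] proved that an approximate form of separability is typical under the Dirichlet prior. They write the topic matrix as a matrix of independent gamma variables with normalized columns, and then make two separate estimates. The first uses concentration of measure to show that all column sums are close to their mean. The second bounds the probability that a gamma row is novel. It integrates a power of an incomplete gamma function and then analyzes a ratio of gamma functions by cases. Theirs is the only earlier proof that we know.

In this paper we use instead the fact that each of $K$ i.i.d. continuous random variables is the smallest, or the largest, with probability $1/K$. Applied to the column sums, this fact handles the normalization. Applied to a rescaled row, it bounds the probability of a novel word from both sides.

We keep the gamma representation and the union bound over topics from [1]. Our rescaling is a two-sided, multivariate form of one that Telgarsky [6, Sec. 2] used to study the sparsity of a single Dirichlet vector. He showed that $\Pr(X\le zx)\le z^a\Pr(X\le x)$ for $X\sim\text{gamma}(a,1)$ and $z\ge1$. Conditioning on a favorable value of a random total is familiar from the Poisson approximation for monotone balls-and-bins events [7, Sec. 5.4].

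Section II sets up the model and states the result of [1]. Section III contains the whole proof, and Section IV draws some consequences.

## II. Separable Topic Models

A model with $W$ words and $K$ topics has a $W\times K$ topic matrix $\boldsymbol\beta$. Its columns are drawn independently from the symmetric Dirichlet distribution $\text{Dir}(\beta_0)$.

**Definition 1** ($\lambda$-approximate separability [1]): A nonnegative row $(x_1,\dots,x_K)$ is *$\lambda$-novel for topic $k$* if $x_k>0$ and $x_l\le\lambda x_k$ for all $l\ne k$. A matrix is *$\lambda$-approximately separable* if it has a $\lambda$-novel row for every topic.

We take $K\ge2$ and $0<\lambda<1$, since the result below is trivial when $K=1$ or $\lambda=0$. Let $\delta$ be the probability that $\boldsymbol\beta$ is **not** $\lambda$-approximately separable. Let $p_1(a,c,K)$ be the probability that a row of $K$ i.i.d. $\text{gamma}(a,1)$ variables is $c$-novel for topic 1.

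The main result of [1], their Lemma 1, states that there are absolute constants $c_1,c_2,c_3>0$ such that, for $\beta_0,c\in(0,1)$,

$$\delta\le Kc_1\exp(-c_2W\beta_0)+K\exp\big(-Wp_1(\beta_0,\lambda/4,K)\big),\tag{1}$$

$$p_1(\beta_0,c,K)\ge\frac{c_3}{K}\left(\frac{c}{cK+1-c}\right)^{\beta_0K}.\tag{2}$$

We use the textbook construction of the Dirichlet distribution [8, Sec. XI.4]. Let $\boldsymbol\mu$ be a $W\times K$ matrix of i.i.d. $\text{gamma}(\beta_0,1)$ variables, and set

$$b_k=\sum_{w=1}^W\mu_{w,k},\qquad \beta_{w,k}=\mu_{w,k}/b_k .$$

Then $\boldsymbol\beta$ has the required law, the $b_k$ are i.i.d. $\text{gamma}(W\beta_0,1)$, and **$\boldsymbol\beta$ is independent of $(b_1,\dots,b_K)$**. To see this, write a column of $\boldsymbol\mu$ as $by$ with $y$ in the simplex. The Jacobian is $b^{W-1}$, so the density of $(b,y)$ is proportional to the product $b^{W\beta_0-1}e^{-b}\cdot\prod_w y_w^{\beta_0-1}$.

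## III. Inevitability of Separability

**Theorem 1:** For all $\beta_0>0$ and $c\in(0,1)$,

$$\delta\le K^2\exp\big(-Wp_1(\beta_0,\lambda,K)\big),\tag{3}$$

$$\delta\le K(4/5)^{W\beta_0}+K\exp\big(-Wp_1(\beta_0,\lambda/4,K)\big),\tag{4}$$

$$p_1(\beta_0,c,K)\ge c^{\beta_0(K-1)}/K.\tag{5}$$

Eq. (4) is Eq. (1) with $c_1=1$ and $c_2=\log(5/4)$. Eq. (5) implies Eq. (2) with $c_3=1$, because $c<1\le cK+1-c$. The theorem therefore contains the result of [1] in full.

The key idea is that normalization can only help the topic with the smallest column sum. Since $\boldsymbol\beta$ is independent of the column sums, we may assume that this is topic 1 and lose only a factor $K$.

*Proof:* Let $\mathcal F$ be the event that $\boldsymbol\beta$ has no $\lambda$-novel row for topic 1. By symmetry and the union bound, $\delta\le K\Pr(\mathcal F)$. For $t\ge1$, let $\mathcal A_t$ be the event that $b_1\le tb_l$ for all $l\ge2$. Since

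$$\frac{\beta_{w,l}}{\beta_{w,1}}=\frac{\mu_{w,l}}{\mu_{w,1}}\cdot\frac{b_1}{b_l},\tag{6}$$

on $\mathcal F\cap\mathcal A_t$ none of the $W$ independent rows of $\boldsymbol\mu$ is $(\lambda/t)$-novel for topic 1. Using $(1-p)^W\le e^{-Wp}$, we get

$$\Pr(\mathcal F\cap\mathcal A_t)\le\exp\big(-Wp_1(\beta_0,\lambda/t,K)\big).\tag{7}$$

Take $t=1$. The event $\mathcal A_1$ is independent of $\mathcal F$ and has probability $1/K$. The left side of Eq. (7) is thus $\Pr(\mathcal F)/K$, which proves Eq. (3).

Eq. (5) is the lower bound of Lemma 1 below.

For Eq. (4), take $t=4$ and put $\rho=K(4/5)^{W\beta_0}$. We may assume $\rho\le1$, as otherwise there is nothing to prove. The pair $(b_1,b_l)$ is itself a gamma row, so the upper bound of Lemma 1, with $m=5/8$, gives

$$\Pr(b_1>4b_l)=p_1(W\beta_0,1/4,2)\le(4/5)^{2W\beta_0}.$$

Hence $K\Pr(\mathcal A_4^c)\le\rho^2\le\rho$. Now Eq. (4) follows from $\delta\le K\Pr(\mathcal A_4^c)+K\Pr(\mathcal F\cap\mathcal A_4)$ and Eq. (7). ■

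**Lemma 1:** Let $a>0$, $c\in(0,1)$ and $m=c+(1-c)/K$. Then

$$\frac{c^{a(K-1)}}{K}\le p_1(a,c,K)\le m^{-aK}\,\frac{c^{a(K-1)}}{K}.$$

*Proof:* Write the row as $(x_1,cx_2,\dots,cx_K)$. It is $c$-novel for topic 1 exactly when $x$ lies in $D=\{x\in(0,\infty)^K: x_1=\max_l x_l\}$. With $s=\sum_l x_l$ and $g(x)=\prod_l \big(x_l^{a-1}/\Gamma(a)\big)$, this substitution gives

$$p_1(a,c,K)=c^{a(K-1)}\int_D e^{-(cs+(1-c)x_1)}g(x)\,dx.$$

On $D$ we have $s/K\le x_1\le s$, and so $ms\le cs+(1-c)x_1\le s$. For any $r>0$, the function $r^{aK}e^{-rs}g(x)$ is the density of $K$ i.i.d. gamma variables of rate $r$. By symmetry, $\int_De^{-rs}g(x)\,dx=r^{-aK}/K$. Taking $r=1$ gives the lower bound, and taking $r=m$ gives the upper bound. ■

## IV. Discussion and Implications

Eqs. (3) and (5) give the closed form

$$\delta\le K^2\exp\left(-\frac{W\lambda^{\beta_0(K-1)}}{K}\right).\tag{8}$$

Thus $\delta\le\varepsilon$ as soon as

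$$W\ge K\lambda^{-\beta_0(K-1)}\log(K^2/\varepsilon).\tag{9}$$

Because $\delta\le\sqrt\delta$, the factor $K^2$ in Eqs. (3) and (8) may be replaced by $K$ if the exponent is halved. So Eq. (8) alone implies the explicit bound obtained by inserting Eq. (2) into Eq. (1), with $c_3=1/2$ and with the first term deleted. This route makes no tail estimate for the column sums.

The case $t=4$ splits off a bad event for the column sums, as [1] does. We need it only to recover Eq. (1) verbatim, with the exact value of $p_1$ in the exponent.

### A. Role of the hyper-parameter $\beta_0$

The first term of Eq. (1) is small only when $W\beta_0$ is large. Eq. (8) has no such requirement, and it improves as $\beta_0$ decreases. For example, under the practical rule $\beta_0\approx200/W$ quoted in [1], with $K$ and $\lambda$ fixed, the first term of Eq. (1) stays constant while Eq. (8) decays exponentially in $W$. If $\lambda$ is fixed and $\beta_0K$ is bounded, Eq. (9) shows that a vocabulary of size $O(K\log(K/\varepsilon))$ suffices.

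### B. Role of $\lambda$

The same argument, reversed, shows that the power of $\lambda$ in Eq. (9) is optimal. If $b_1$ is the largest column sum, then by Eq. (6) a row that is $\lambda$-novel for topic 1 in $\boldsymbol\beta$ is also $\lambda$-novel for topic 1 in $\boldsymbol\mu$. Independence and a union bound over rows give $\Pr(\mathcal F^c)/K\le Wp_1(\beta_0,\lambda,K)$. Since $m\ge1/K$ in Lemma 1,

$$1-\delta\le \Pr(\mathcal F^c)\le WK^{\beta_0K}\lambda^{\beta_0(K-1)}.$$

For fixed $K$ and $\beta_0$, the smallest $W$ with $\delta\le1/2$ therefore has order $\lambda^{-\beta_0(K-1)}$ as $\lambda\to0$.

### C. Parameters of Benchmark Datasets

Table I evaluates Eq. (8) at the problem sizes that were simulated in [1]. In the last two rows, the bound from Eqs. (1) and (2) exceeds one, even with $c_3=1$.

| Dataset | $W$ | $K$ | Upper bound on $\delta$ |
|---|---|---|---|
| NIPS | 12,419 | 50 | $1.3\times10^{-8}$ |
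| Wikipedia | 109,611 | 50 | $10^{-96}$ |
| Twitter | 122,035 | 50 | $10^{-107}$ |
| NYT | 102,660 | 100 | $0.22$ |
| PubMed | 141,043 | 100 | $0.004$ |

TABLE I. The bound of Eq. (8) for $\beta_0=\lambda=0.01$, rounded upward.

### D. Other Dirichlet Priors

The proof uses symmetry among topics but does not need symmetry among words. Suppose that the columns are i.i.d. $\text{Dir}(\alpha_1,\dots,\alpha_W)$, and give row $w$ of $\boldsymbol\mu$ the shape parameter $\alpha_w$. The column sums are still i.i.d. and independent of $\boldsymbol\beta$. The case $t=1$, with Lemma 1 applied to each row, then gives

$$\delta\le K^2\exp\left(-\frac1K\sum_{w=1}^W\lambda^{\alpha_w(K-1)}\right).$$
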